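# Exact Policy Iteration for Nonlinear Optimal Control: A Short Proof, Missing Hypotheses, and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration replaces the Hamilton–Jacobi–Bellman equation by a sequence of linear equations. Theorem 4.4 of Meng et al. (2024) asserts that, from any admissible initial policy, the policies remain admissible and their costs decrease uniformly to the viscosity solution. That theorem cannot be proved at full strength, because it is false. We give a planar bilinear system with quadratic cost whose iterates are all smooth and admissible but do not converge to the optimal value. We also prove a corrected theorem by integrating one algebraic identity along three trajectories. Whenever the iteration is defined, the policies stabilize and their costs decrease. Convergence follows if the difference of consecutive policies tends to zero pointwise and locally boundedly, a condition implied by two unproved assertions in the original argument. The proof needs no limit of gradients, no uniqueness theorem, and no smoothness of the optimal value. For scalar systems, both of our hypotheses hold automatically.

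## 1 Introduction

The optimal cost of a continuous-time control problem satisfies the Hamilton–Jacobi–Bellman (HJB) equation. This cost can have corners even when the data are smooth, so the equation is understood in the viscosity sense (Bardi & Capuzzo-Dolcetta, 1997).

Policy iteration alternates between solving a linear equation for the cost $V_i$ of a policy $\kappa_i$ and using $DV_i$ to construct a better policy (Leake & Liu, 1967; Kleinman, 1968; Saridis & Lee, 1979; Beard et al., 1997). The classical analysis assumes a smooth optimal cost. To remove this assumption, Meng et al. (2024) state the following result. In it, $V^*$ is the viscosity solution of the HJB equation, which their Proposition 2.4 identifies with the optimal cost.

**Claim** (Meng et al., 2024, Theorem 4.4). *If $\kappa_0$ is admissible on $\Omega$, then:*

- *(C1) every $\kappa_i$ is admissible;*
- *(C2) $V^*\le V_{i+1}\le V_i$ on $\Omega$;*
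- *(C3) $V_i\to V^*$ uniformly if $\Omega$ is compact.*

Their argument uses Dini derivatives, almost-everywhere convergence of gradients, a passage from almost-everywhere solutions to viscosity solutions, and a uniqueness theorem. An attempt to simplify it raises three questions:

1. Does the Claim hold as stated?
2. How much of this machinery does a correct version need?
3. When can the hypotheses of that version be checked?

This paper gives the following answers.

1. Both (C1) and (C3) are false. For one smooth problem, no sequence of admissible policies has costs converging uniformly to $V^*$, whatever algorithm produces it (Section 5).
2. The corrected version, Theorem 4.3, needs none of this machinery. It compares $V_i$ directly with the cost of an arbitrary control. It is weaker than the Claim: it assumes that the iteration is defined, it does not assert that the policies are Lipschitz, and its convergence statement has an additional hypothesis.
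3. Both hypotheses hold for every scalar problem. In higher dimensions we give sufficient conditions for each (Section 4.2).

**Related work:** (1) Gaps in the classical argument have been noticed before. Lee et al. (2014) point out that invariance of the domain and regularity of the limit are often tacitly assumed. Ehring et al. (2025) construct invariant domains and prove smoothness of the iterates. Our Proposition 4.7 is a variant of their results, and we include its proof for completeness.

The closest convergence result we know is Proposition 2 of Kundu & Kunisch (2020), who also allow control constraints and who warn that Dini's theorem needs a continuous limit. They assume that the optimal value and $\lim V_i$ are $C^1$ and that the gradients $DV_i$ are equicontinuous. They then prove convergence of the gradients, pass to the limit in the equation, and cite a uniqueness theorem. Our argument omits all three steps. Tang et al. (2023) and Cho & Kim (2026) obtain convergence rates for a different iteration, which is discretized in space.

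(2) The ingredients of our proof are classical. Completing the square is the usual way to show that the policies improve. Integrating along a competing trajectory is the verification argument of optimal control, whose analogue in reinforcement learning is the performance difference lemma (Kakade & Langford, 2002). Liu (2026) uses this kind of argument to turn bounds on an HJB residual into bounds on the value. Our step is to use it to identify the limit of policy iteration.

Proposition 5.3 is in the spirit of known topological obstructions to continuous feedback (Sontag, 1999). Kunisch & Vásquez-Varas (2024) give an unconstrained problem with a nondifferentiable value function, and approximate semiconcave values in $L^p$, $p<\infty$, by smooth feedback laws. We know of no earlier counterexample to the Claim.

## 2 Problem formulation

The dynamics are
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
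with $f\in C^1$, $f(0)=0$, and $g$ smooth. The running cost is $L(x,u)=Q(x)+\|u\|_R^2$, where $\|u\|_R^2=u^TR(x)u$. The function $Q$ is continuous, vanishes at $0$, and is positive elsewhere. The matrix $R(x)$ is symmetric, positive definite, and continuous in $x$.

The set $\Omega$ contains a neighborhood of $0$ and lies in the closure of its interior. A function is called $C^1$, or smooth, on a set if it extends to such a function on an open neighborhood of that set. Gradients are row vectors.

**Definition 2.1** (Processes and Admissible Policies). A *process from $x$* is a measurable control $u$ on $[0,\infty)$ together with a locally absolutely continuous solution $\phi$ of (1) that starts at $x$ and stays in a compact subset of $\Omega$. Its cost is
$$J(x,u)=\int_0^\infty L(\phi(t),u(t))\,dt. \tag{2}$$

A *policy* is a map $\kappa:\Omega\to\mathbb R^m$ with $\kappa(0)=0$. A *$\kappa$-process* is a process with $u=\kappa(\phi)$ that remains at $0$ if it arrives there. We write its cost as $J(x,\kappa)$.

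A policy is *admissible*, written $\kappa\in\mathcal U$, if it is Lipschitz and from every $x\in\Omega$ there is a $\kappa$-process that has finite cost and tends to $0$.

The optimal value is
$$V^*(x)=\inf\{J(x,u):(\phi,u)\text{ is a process from }x\}. \tag{3}$$
With $G(x,u,p)=L(x,u)+p\,(f(x)+g(x)u)$, the HJB equation reads
$$H(x,DV(x))=0,\qquad H(x,p)=-\min_{u\in\mathbb R^m}G(x,u,p). \tag{4}$$

**Remark 2.2.** Meng et al. use $\mathcal U$ for both signals and feedback laws, so their optimal value may also be read as $V^{\mathcal U}=\inf_{\kappa\in\mathcal U}J(\cdot,\kappa)$. Our counterexamples apply to both readings, because each upper bound on $V^*$ comes from an admissible policy. When the iterates are admissible, Theorem 4.3(1) gives $V^*\le V^{\mathcal U}\le V_i$, so that theorem also applies to both.

We need two standard facts, which are proved in Appendix B.

**Proposition 2.3.**

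1. *Every process of finite cost satisfies $\phi(t)\to0$.*
2. *If $\Omega$ is compact, then $V^*$ is lower semicontinuous.*

## 3 Algorithm

Exact policy iteration starts from $\kappa_0\in\mathcal U$ and repeats two steps.

1. **(Policy evaluation)** Find $V_i$ with $V_i(0)=0$ and
$$G(x,\kappa_i(x),DV_i(x))=0,\qquad x\in\Omega\setminus\{0\}. \tag{5}$$
2. **(Policy improvement)** Set $\kappa_{i+1}(0)=0$ and
$$\kappa_{i+1}(x)=-\tfrac12R(x)^{-1}g(x)^TDV_i(x)^T,\qquad x\in\Omega\setminus\{0\}. \tag{6}$$

For these steps to make sense, $V_i$ must have a gradient and the trajectories must remain where the policy is defined.

**Hypothesis 3.1** (The Iteration Is Defined). For every $i$:

- (a) equation (5) has a solution $V_i\in C(\Omega)\cap C^1(\Omega\setminus\{0\})$ with $V_i(0)=0$;
- (b) there is a $\kappa_i$-process from every $x\in\Omega$.

**Remark 3.2.** Part (b) assumes neither stability nor finite cost. Corollary 4.2 of Meng et al. asserts that (a) is automatic, but it is not. On the unit disc, take $f=-x$, $g=0$, $Q=|x|^2$, $R=1$, and $\kappa_0=|x_1|+|x_2|$. This admissible policy has cost $|x|^2+|x_1x_2|$, which is not differentiable at $(1/2,0)$.

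## 4 Convergence analysis

This section contains the positive results. Their proofs are collected in Appendix C.

### 4.1 Convergence of exact policy iteration

The size of a policy update is measured by
$$\Delta_i(x)=\|\kappa_{i+1}(x)-\kappa_i(x)\|_R^2 .$$

**Lemma 4.1.** *If (5) and (6) hold at $x\ne0$, then for every $u\in\mathbb R^m$,*
$$G(x,u,DV_i(x))=\|u-\kappa_{i+1}(x)\|_R^2-\Delta_i(x). \tag{7}$$

Integrating (7) along the current policy gives stabilization. Integrating it along the next policy gives monotonicity. Integrating it along an arbitrary control gives optimality in the limit, provided that the contribution of $\Delta_i$ disappears.

**Hypothesis 4.2** (Vanishing Updates). Along some subsequence of indices, $\Delta_i\to0$ pointwise on $\Omega\setminus\{0\}$, and the $\Delta_i$ are uniformly bounded on each compact subset of $\Omega\setminus\{0\}$.

**Theorem 4.3** (Convergence of Exact Policy Iteration). *Let $\kappa_0\in\mathcal U$ and assume Hypothesis 3.1.*

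1. *Every $\kappa_i$-process from $x$ tends to $0$ and has cost $V_i(x)$. In particular, $\kappa_i\in\mathcal U$ if and only if $\kappa_i$ is Lipschitz.*
2. *$V^*\le V_{i+1}\le V_i$ on $\Omega$.*
3. *Under Hypothesis 4.2, $V_i\to V^*$ pointwise. If $\Omega$ is also compact, the convergence is uniform, and $V^*$ is a continuous viscosity solution of (4) in the interior of $\Omega$.*

**Remark 4.4.** The proof of (C3) in Meng et al. asserts that the $V_i$ have a common Lipschitz constant, and appeals to Jiang & Jiang (2017) for pointwise convergence of the policies. By (6), these two assertions imply Hypothesis 4.2. Theorem 4.3 therefore reaches (C3) from no more than that proof already uses. Proposition 5.2 shows that the two assertions cannot both hold in general.

### 4.2 Verification of the hypotheses

The equicontinuity condition of Kundu & Kunisch (2020) is sufficient, without a separate regularity assumption on $V^*$ or on $\lim V_i$.

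**Proposition 4.5.** *Assume Hypothesis 3.1. If the gradients $DV_i$ are equicontinuous at each point of $\Omega\setminus\{0\}$, then Hypothesis 4.2 holds.*

For scalar systems, nothing has to be added to the assumptions of the Claim.

**Proposition 4.6.** *If $n=1$, $\Omega$ is an interval, and $\kappa_0\in\mathcal U$, then Hypotheses 3.1 and 4.2 hold.*

This covers the nonsmooth example that motivates Meng et al., namely $\dot x=xu$ with $Q=x^2$, $R=1$, and $V^*=2|x|$.

**Proposition 4.7.** *Let $f,g,Q,R$ and $\kappa_0\in\mathcal U$ be smooth. Suppose that $D^2Q(0)$ is positive definite and $D(f+g\kappa_0)(0)$ is Hurwitz. Assume either*

- *(i) $\Omega$ is compact and forward invariant under every continuous control signal; or*
- *(ii) $\Omega=\mathbb R^n$ and $V^*(x)\to\infty$ as $|x|\to\infty$.*

*Then Hypothesis 3.1 holds, and all $V_i$ and $\kappa_i$ are smooth on $\Omega$. In case (i), every $\kappa_i$ is admissible.*

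## 5 Counterexamples

In all three examples, $m=1$ and $R=1$. The details are given in Appendix D.

### 5.1 Loss of admissibility

**Proposition 5.1.** *Let $\dot x=u$, $Q=x^2$, and $\Omega=[-1,1]$. The policy $\kappa_0=-x|x|$ is admissible, but $\kappa_1$ is discontinuous at $0$. Hence (C1) is false.*

### 5.2 Convergence to a suboptimal limit

Let $\Omega$ be the closed unit disc, and consider
$$\dot x_1=-x_1-x_2u,\qquad \dot x_2=-x_2+x_1u. \tag{8}$$
In polar coordinates, $\dot r=-r$ and $\dot\theta=u$. Thus every control leaves $\Omega$ invariant. For the smooth costs below, every Lipschitz policy is admissible.

**Proposition 5.2.** *For (8), let $Q=25x_1^2+x_2^2$ and $\kappa_0=0$. Hypothesis 3.1 holds, all iterates are smooth, and every $\kappa_i$ is admissible. Nevertheless,*
$$V_i(1,0)=\frac{25}{2}\quad\text{for all }i,\qquad V^*(1,0)\le\frac{13+\pi^2}{2}<\frac{23}{2}.$$
*The same upper bound holds for every $W\in C(\Omega)$ with $W(0)=0$ that is a viscosity solution of (4) in the open disc. Hence (C3) is false, even with pointwise convergence in place of uniform convergence.*

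The cause is symmetry. From $(1,0)$ it pays to turn away from the expensive $x_1$-axis. The two directions are equally good, so the angular derivative of every $V_i$ vanishes on that axis and no iterate turns.

### 5.3 Failure for every initial policy

Avoiding symmetric initial policies does not rescue the Claim.

**Proposition 5.3.** *There is a smooth, even, positive definite $Q$ for (8) such that*
$$\sup_{x\in\Omega}\big(J(x,\kappa)-V^*(x)\big)\ge1\qquad\text{for every }\kappa\in\mathcal U.$$
*For this problem, (C1) and (C3) cannot both hold for any initial policy.*

## 6 Conclusions

Exact policy iteration need not converge to the viscosity solution, even for a bilinear system with quadratic cost. Whenever the iteration is defined, it stabilizes the system and lowers the cost. If its updates also vanish in the sense of Hypothesis 4.2, its limit is the optimal value. These three properties follow from the single identity (7). Appendix E lists what remains unresolved.

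## References

Bardi, M. and Capuzzo-Dolcetta, I. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.

Beard, R. W., Saridis, G. N., and Wen, J. T. Galerkin approximations of the generalized Hamilton–Jacobi–Bellman equation. *Automatica*, 33(12):2159–2177, 1997.

Cho, N. and Kim, Y. Policy iteration for stationary discounted Hamilton–Jacobi–Bellman equations: A viscosity approach. arXiv:2604.10191, 2026.

Ehring, T., Azmi, B., and Haasdonk, B. On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems. arXiv:2507.09994, 2025.

Jiang, Y. and Jiang, Z.-P. *Robust Adaptive Dynamic Programming*. Wiley, 2017.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

Kleinman, D. On an iterative technique for Riccati equation computations. *IEEE Transactions on Automatic Control*, 13(1):114–115, 1968.

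Kundu, S. and Kunisch, K. Policy iteration for Hamilton–Jacobi–Bellman equations with control constraints. arXiv:2004.03558, 2020.

Kunisch, K. and Vásquez-Varas, D. Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. *Journal of Differential Equations*, 411:438–477, 2024.

Leake, R. and Liu, R.-W. Construction of suboptimal control sequences. *SIAM Journal on Control*, 5(1):54–63, 1967.

Lee, J. Y., Park, J. B., and Choi, Y. H. Invariantly admissible policy iteration for a class of nonlinear optimal control problems. arXiv:1402.4187, 2014.

Liu, J. Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton–Jacobi–Bellman equations. arXiv:2603.19545, 2026.

Meng, Y., Zhou, R., Mukherjee, A., Fitzsimmons, M., Song, C., and Liu, J. Physics-informed neural network policy iteration: Algorithms, convergence, and verification. In *International Conference on Machine Learning*, 2024. Statement numbers refer to arXiv:2402.10119.

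Saridis, G. N. and Lee, C.-S. G. An approximation theory of optimal control for trainable manipulators. *IEEE Transactions on Systems, Man, and Cybernetics*, 9(3):152–159, 1979.

Sontag, E. D. Stability and stabilization: Discontinuities and the effect of disturbances. In *Nonlinear Analysis, Differential Equations and Control*. Kluwer, 1999.

Tang, W., Tran, H. V., and Zhang, Y. P. Policy iteration for the deterministic control problems: A viscosity approach. arXiv:2301.00419, 2023.

## A Viscosity solutions

A continuous function $W$ is a *viscosity subsolution* of (4) if $H(x,D\psi(x))\le0$ whenever $x$ is an interior point of $\Omega$, $\psi$ is $C^1$ near $x$, and $W-\psi$ has a local maximum at $x$. It is a *supersolution* if $H(x,D\psi(x))\ge0$ at every such local minimum. It is a *solution* if it is both. We use nothing from the theory beyond this definition.

## B Proofs in Section 2

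**Proof of Proposition 2.3:** On a compact set $K\subseteq\Omega$, we have $R\succeq\lambda I$ and $|f|,|g|\le C$ for some $\lambda,C>0$. A process in $K$ with cost $J<\infty$ therefore satisfies
$$\|u\|_{L^2}^2\le J/\lambda,\qquad |\phi(t)-\phi(s)|\le C|t-s|+C\sqrt{|t-s|\,J/\lambda}. \tag{9}$$

(1) By (9), the integrable function $Q(\phi(\cdot))$ is uniformly continuous, so it tends to $0$. Since $Q$ is continuous and positive on $K\setminus\{0\}$, it follows that $\phi(t)\to0$.

(2) Let $x_k\to x$ with $V^*(x_k)\to a<\infty$, and choose processes $(\phi_k,u_k)$ from $x_k$ whose costs tend to $a$. By (9) with $K=\Omega$, a subsequence satisfies $\phi_k\to\phi$ locally uniformly and $u_k\rightharpoonup u$ in $L^2$. Hence, in every $L^2(0,T)$,
$$g(\phi_k)u_k\rightharpoonup g(\phi)u,\qquad R(\phi_k)^{1/2}u_k\rightharpoonup R(\phi)^{1/2}u.$$
The first limit, inserted in the integral form of (1), shows that $(\phi,u)$ is a process from $x$. The second, with weak lower semicontinuity of the norm, gives $\int_0^TL(\phi,u)\,dt\le a$ for every $T$. Thus $V^*(x)\le a$. ∎

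## C Proofs in Section 4

### C.1 Results in Section 4.1

**Proof of Lemma 4.1:** As a function of $u$, the left side of (7) is quadratic with leading part $\|u\|_R^2$. By (6), it is minimized at $\kappa_{i+1}(x)$. By (5), it vanishes at $\kappa_i(x)$. These properties determine it, and the right side has them too. ∎

**Proof of Theorem 4.3:** All the values vanish at $0$, so fix $x\ne0$. For a process $(\phi,u)$ from $x$, let $\tau\in(0,\infty]$ be its first arrival time at $0$. If its cost is finite, then $\phi(T)\to0$ as $T\uparrow\tau$, by continuity or by Proposition 2.3(1). For $T<\tau$, the chain rule and (7) give
$$V_i(x)-V_i(\phi(T))=\int_0^T\Big(L(\phi,u)+\Delta_i(\phi)-\|u-\kappa_{i+1}(\phi)\|_R^2\Big)\,dt. \tag{10}$$

(1) Take a $\kappa_i$-process. The last two terms in (10) cancel. The left side is bounded in $T$, because $\phi$ stays in a compact subset of $\Omega$. The cost is therefore finite and the process tends to $0$. Letting $T\uparrow\tau$ gives $J(x,\kappa_i)=V_i(x)$.

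(2) Take a $\kappa_{i+1}$-process. The last term in (10) vanishes and $\Delta_i\ge0$. Letting $T\uparrow\tau$ and using (1), we obtain
$$V_i(x)\ge J(x,\kappa_{i+1})=V_{i+1}(x)\ge V^*(x).$$

(3) Take any process of finite cost. Dropping the last term in (10) and using $V_i\le V_0$ gives
$$V_i(x)\le J(x,u)+V_0(\phi(T))+\int_0^T\Delta_i(\phi)\,dt.$$
The set $\phi([0,T])$ is a compact subset of $\Omega\setminus\{0\}$. By dominated convergence, the integral tends to $0$ along the subsequence of Hypothesis 4.2. Letting $T\uparrow\tau$ afterwards gives $\lim_iV_i(x)\le J(x,u)$. Taking the infimum over processes and using (2), we conclude that $V_i(x)\to V^*(x)$.

Now let $\Omega$ be compact and $\varepsilon>0$. The sets $\{V_i-V^*\ge\varepsilon\}$ are compact by Proposition 2.3(2). They decrease and have empty intersection, so they are eventually empty. Thus the convergence is uniform and $V^*$ is continuous.

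It remains to make the standard check that $V^*$ is a viscosity solution. Suppose that $V^*-\psi$ has a local maximum at an interior point $x$. Apply a constant control $v$ for a short time $t$, and then continue with an arbitrary process. By (3),
$$\psi(x)-\psi(\phi(t))\le V^*(x)-V^*(\phi(t))\le\int_0^tL(\phi,v)\,ds.$$
Dividing by $t$ and letting $t\downarrow0$ gives $G(x,v,D\psi(x))\ge0$. Since $v$ is arbitrary, $H(x,D\psi(x))\le0$.

Suppose instead that $V^*-\psi$ has a local minimum at $x\neq0$. We may make it strict by subtracting $|\cdot-x|^2$ from $\psi$. By uniform convergence, $V_i-\psi$ has local minima at points $x_i\to x$. There (7) gives $H(x_i,D\psi(x_i))=\Delta_i(x_i)\ge0$, so $H(x,D\psi(x))\ge0$. At the origin, $H(0,p)\ge-G(0,0,p)=0$ for every $p$. ∎

### C.2 Results in Section 4.2

**Proof of Proposition 4.5:** By Theorem 4.3(2), the functions $W_i=V_i-V_{i+1}$ tend to $0$ pointwise. For an interior point $x\ne0$, a unit vector $e$, and small $h>0$, the mean value theorem gives
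$$|DW_i(x)e|\le\frac{|W_i(x+he)-W_i(x)|}{h}+\sup_j\sup_{|y-x|\le h}|DW_j(y)-DW_j(x)|.$$
Let $i\to\infty$ and then $h\downarrow0$. This shows that $DW_i\to0$ on a dense subset of $\Omega\setminus\{0\}$. By equicontinuity, the convergence is uniform on compact subsets. Finally, $\kappa_{i+2}-\kappa_{i+1}=\frac12R^{-1}g^TDW_i^T$. ∎

**Proof of Proposition 4.6:** We work on $\Omega\cap(0,\infty)$. The negative part follows by the substitution $x\mapsto-x$. Write
$$F_i=f+g\kappa_i,\qquad \ell_i=L(\cdot,\kappa_i)>0,\qquad p_i=-\ell_i/F_i.$$
Since $\kappa_0$ is admissible, $F_0<0$. A change of variables gives $\int_0^xp_0=J(x,\kappa_0)<\infty$.

Suppose that $\kappa_i$ is continuous for $x>0$, that $F_i<0$, and that $0<p_i\le p_0$. Then $V_i(x)=\int_0^xp_i$ satisfies Hypothesis 3.1(a). A solution of $\dot\phi=F_i(\phi)$ decreases to $0$ in finite or infinite time. Holding it at $0$ after arrival gives the process required in (b).

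The next policy is continuous for $x>0$, and (7) gives
$$\ell_{i+1}+p_iF_{i+1}=-\Delta_i\le0.$$
Hence $F_{i+1}<0$ and $0<p_{i+1}\le p_i$, which completes the induction.

The $p_i$ thus converge pointwise and are dominated by the continuous function $p_0$. By (6), Hypothesis 4.2 follows. ∎

**Proof of Proposition 4.7:** Keep the notation $F_i$ and $\ell_i$. We show by induction that $\kappa_i$ is smooth, $DF_i(0)$ is Hurwitz, and the trajectories of $F_i$ from $\Omega$ stay in $\Omega$ and tend to $0$. This holds for $i=0$. Assume it for $i$, and let $\Phi_t$ be the flow of $F_i$.

**Step 1: evaluation.** By Lyapunov's theorem for matrices, there are an inner product, a constant $c>0$, and a ball $B$ about $0$ in the associated norm such that $\langle DF_i(x)v,v\rangle\le-c\langle v,v\rangle$ for $x\in B$. This ball is forward invariant, and $\Phi_t$ and $D\Phi_t$ are $O(e^{-ct})$ uniformly on it.

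Each spatial derivative $Z$ of $\Phi_t$ of order at least two solves
$$\dot Z=DF_i(\Phi_t)Z+E,\qquad Z(0)=0.$$
Here $E$ is a sum of products, with bounded coefficients, of at least two derivatives of $\Phi_t$ of lower positive order. By induction on the order, $E=O(e^{-2ct})$, and variation of constants gives $Z=O(e^{-ct})$.

Consequently $V_i=\int_0^\infty\ell_i\circ\Phi_t\,dt$ can be differentiated under the integral any number of times on $B$. The identity
$$V_i=\int_0^T\ell_i\circ\Phi_t\,dt+V_i\circ\Phi_T$$
extends smoothness to the basin of attraction of $0$, an open set containing $\Omega$. Differentiating this identity at $T=0$ gives (5).

**Step 2: improvement.** Since $V_i$ is minimal at $0$, we have $DV_i(0)=0$ and $P:=D^2V_i(0)\succeq0$. Thus $\kappa_{i+1}$ is smooth, including at $0$. By (7),
$$DV_i\,F_{i+1}\le-\ell_{i+1}\le-Q. \tag{11}$$
With $A=DF_{i+1}(0)$, the second-order terms of (11) give $PA+A^TP\preceq-D^2Q(0)\prec0$. If $Av=\mu v$ with $v\ne0$, then $2\operatorname{Re}(\mu)\,v^*Pv<0$. Hence $A$ is Hurwitz.

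Each trajectory of $F_{i+1}$ from $\Omega$ stays in a compact subset of $\Omega$. In case (i) this follows from invariance. In case (ii) it follows from (11), because $V_i\ge V^*$ has compact sublevel sets. Integrating (11) shows that the cost is finite, so the trajectory tends to $0$ by Proposition 2.3(1). This completes the induction.

In case (i), the smooth policies are Lipschitz on $\Omega$ and hence admissible. ∎

## D Proofs in Section 5

**Proof of Proposition 5.1:** The policy $\kappa_0$ is Lipschitz on $[-1,1]$. Its trajectories $x/(1+|x|t)$ tend to $0$ and have finite cost. Equation (5) reads $x^2+x^4-x|x|V_0'(x)=0$. Hence
$$V_0(x)=|x|+\tfrac13|x|^3,\qquad \kappa_1(x)=-\tfrac12(1+x^2)\operatorname{sgn}x.$$
The policy $\kappa_1$ jumps at $0$. ∎

**Proof of Proposition 5.2:** Proposition 4.7(i) gives Hypothesis 3.1, smoothness, and admissibility. By Theorem 4.3(1), $V_i=J(\cdot,\kappa_i)$. In polar coordinates,
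$$Q=r^2(1+24\cos^2\theta),\qquad \kappa_{i+1}=-\tfrac12\partial_\theta V_i.$$

Suppose that $\kappa_i$ is odd in $\theta$. Then the reflection $\theta\mapsto-\theta$ maps its trajectories to trajectories of equal cost. So $V_i$ is even in $\theta$, and $\kappa_{i+1}$ is odd. Since $\kappa_0=0$, every $\kappa_i$ is odd and vanishes on $\theta=0$. The trajectory from $(1,0)$ is therefore always $(e^{-t},0)$, and
$$V_i(1,0)=\int_0^\infty25e^{-2t}\,dt=\frac{25}{2}.$$

Now consider the admissible policy $\kappa(x)=\pi|x|$. After the substitution $s=re^{-t}$, its cost is
$$U(r,\theta)=\int_0^r s\Big(1+\pi^2+24\cos^2\big(\theta+\pi(r-s)\big)\Big)\,ds.$$
Since $\int_0^1s\cos^2(\pi s)\,ds=\frac14$, we obtain $V^*(1,0)\le U(1,0)=(13+\pi^2)/2$.

Finally, let $W$ be as in the statement. The function $U$ is continuous, is smooth away from $0$, and satisfies $G(x,\kappa,DU)=0$ there. Put $\chi=|x|/(1-|x|)$ and fix $\varepsilon>0$. If $W-U-\varepsilon\chi$ were positive somewhere, it would attain its maximum at a point with $0<|x|<1$. The subsolution inequality at that point would give
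$$0\ge H(x,DU+\varepsilon D\chi)\ge-G(x,\kappa,DU+\varepsilon D\chi)=\frac{\varepsilon|x|}{(1-|x|)^2}>0,$$
which is impossible. Letting $\varepsilon\downarrow0$ and using continuity gives $W\le U$ on $\Omega$. ∎

**Proof of Proposition 5.3:** Let $z=(1/4,0)$. Choose a smooth even function $\beta\ge0$ that equals $1$ near $z$ and is supported in $\{|x|<1/2,\ |x_1|>|x_2|\}$. Set $Q=|x|^2+M\beta$, with $M>0$ to be chosen.

**Step 1: the optimal cost on the unit circle is bounded independently of $M$.** Let $|y|=1$. If $|y_1|\le|y_2|$, use the zero policy. Otherwise use $c\max\{|x|-1/2,0\}$, where $c$ is defined by
$$c\int_0^{\ln2}\left(e^{-t}-\tfrac12\right)dt=\frac\pi2.$$
This policy turns the state through a right angle while its radius falls to $1/2$, and does nothing afterwards. In either case the trajectory avoids the support of $\beta$. Hence $V^*(y)\le C$, with $C$ independent of $y$ and $M$.

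**Step 2: every process from $z$ is expensive.** A process from $z$ with cost at most $C+1$ satisfies $r(t)=e^{-t}/4$ and, by the Cauchy–Schwarz inequality, $|\theta(t)|\le\sqrt{(C+1)t}$. It therefore stays in $\{\beta=1\}$ for a time $t_0>0$ that depends on neither the process nor $M$. Its cost is then at least $Mt_0$. Fix $M>(C+1)/t_0$. No such process can exist, so every process from $z$ costs more than $C+1$.

**Step 3: every admissible policy sends some boundary point through $z$.** Given $\kappa\in\mathcal U$, follow its trajectory backwards from $z$. Since $\dot r=-r$, it reaches a point $y$ on the unit circle after time $\ln4$. Thus
$$J(y,\kappa)\ge J(z,\kappa)>C+1\ge V^*(y)+1.$$
This proves the stated bound. ∎

## E Limitations and future work

- **Conditions on the data:** Hypothesis 4.2 concerns the iterates. We derive it from the problem data only when $n=1$, and we do not claim that it is necessary. We do not know whether a common Lipschitz bound on the $V_i$ would suffice by itself.

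- **Weaker convergence:** Proposition 5.2 establishes failure on part of a line, and Proposition 5.3 concerns uniform convergence. Neither decides whether $V_i\to V^*$ almost everywhere.

- **Neural approximations:** Theorem 4.9 of Meng et al. compares neural and exact iterates at a fixed index, and we have not examined it. A guarantee of optimality obtained by combining it with (C3) needs an additional assumption, such as Hypothesis 4.2.
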